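# Margin Based Active Learning at the Entropy Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that under a log-concave distribution, margin based active learning attains the metric entropy lower bound for every class of linear separators, in any dimension. With bounded noise, the number of labels is the entropy of the class, at a scale proportional to the accuracy, divided by the Shannon capacity of the noise. For the class of all separators and for large margin classes we also give a polynomial time procedure. It is optimal up to a constant factor in the standard cases.

## 1 Introduction

In active learning, unlabeled examples are cheap and the learner pays for labels. A label carries at most one bit, so the learner needs at least as many labels as there are bits in a description of the target to accuracy $\epsilon$. For a class $K$ this description length is the *metric entropy* $H_K(\epsilon)$. A learner who may ask arbitrary yes/no questions can attain it [16]. A learner who may only ask for labels of random examples has far less freedom, and for some classes needs exponentially more.

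Balcan, Broder and Zhang [1] showed that querying examples of small margin comes close to this limit for linear separators through the origin. Their main theorem (Theorem 2 there) uses $\tilde O(d\ln\frac1\epsilon)$ labels under the uniform distribution on the ball in $R^d$. They also treat noisy labels (their Theorem 3), and noiseless Gaussian data with a large margin, where the bound does not involve $d$ (their Theorem 4).

Balcan and Long [2] extended the main theorem to log-concave distributions, with $O((d+\ln\frac1\delta+\ln\ln\frac1\epsilon)\ln\frac1\epsilon)$ labels at confidence $1-\delta$. When each label is correct with probability at least $(1+\beta)/2$, efficient algorithms use $d\beta^{-2}\ln\frac1\epsilon$ labels up to further logarithmic factors. This is known for the uniform distribution [22] and for log-concave ones [24]. For $k$-sparse separators, the known bounds include $k\,\mathrm{polylog}(d,\frac1\epsilon)$ labels [23], and $O(k\ln\frac dk\ln\frac1\epsilon)$ sign measurements with adaptive thresholds [3].

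General purpose algorithms apply to any class, but their guarantees multiply the entropy by another factor. This factor is at least $\ln\frac1\epsilon$ in [8], and is the optimal label complexity itself in [19]. Generalized binary search [18] needs only $O(\ln|K|)$ queries, but it assumes a finite class and queries chosen at will. Capacity is known to be attainable for thresholds on the line [7, 4, 12]. A different line of work weakens the distributional assumption, using synthesized queries or exponentially large pools [13, 20].

**Our Contributions:** We replace the separate analyses of particular classes by bounds that hold for every class and every centered log-concave distribution.

- We show that $O(H_K(c\epsilon)+\ln\frac1\delta)$ labels suffice in the realizable case, where $c$ is an absolute constant. There is no extra factor depending on $d$ or $\epsilon$. For $k$-sparse separators this is $O(k\ln\frac dk+k\ln\frac1\epsilon+\ln\frac1\delta)$, for any covariance. The same procedure tolerates bounded, Tsybakov and adversarial noise.
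- We obtain the leading constant under bounded noise. For every $\xi>0$, apart from additive terms,
$$\frac{H_K(2\epsilon)}{\mathrm{cap}(\beta)}\ \le\ \text{optimal number of labels}\ \le\ (1+\xi)\,\frac{H_K(c_{\xi,\beta}\,\epsilon)}{\mathrm{cap}(\beta)},$$
where $\mathrm{cap}(\beta)$ is the capacity of the binary symmetric channel. For the class studied in [1], the optimum is therefore $(1+o(1))(d-1)\ln\frac1\epsilon\,/\,\mathrm{cap}(\beta)$ as $\epsilon\to0$, uniformly in $d$.
- We give a polynomial time procedure that learns an arbitrary separator under bounded noise from $O(\beta^{-2}(d\ln\frac1\epsilon+\ln\frac1\delta))$ labels. This removes the extra logarithmic factors of [1, 2, 22, 24]. Under the large margin condition of [1] it gives a dimension independent bound, now with noise and without the Gaussian assumption.

The first two procedures keep a weight for each point of a cover of $K$, so in general they are not computationally efficient.

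**Structure of this paper:** Section 3 proves the entropy bound up to constant factors, and Section 4 sharpens the constant. Section 5 presents the efficient procedure, and Section 6 the lower bound. We end with open problems in Section 7. The probability estimates are in the appendices.

## 2 Definitions and Notation

The instance $x\in R^d$, $d\ge2$, has a log-concave distribution $P_X$ with mean zero. Its covariance $\Sigma$ is nonsingular and known, as in [1], but $P_X$ is otherwise unknown. We replace $x$ by $\Sigma^{-1/2}x$, so that the covariance becomes the identity, and we identify separators with unit vectors. The learner draws independent examples and may request the label $y\in\{\pm1\}$ of each.

Throughout, $\epsilon,\delta\in(0,\frac12]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $\mathrm d(u,v)$ be the probability that $u$ and $v$ classify $x$ differently, and let $\rho(u,v)=\min(\|u-v\|,\|u+v\|)$. We write $P_{w,b}$ for $P_X$ conditioned on the band $|w\cdot x|\le b$, which is sampled by rejection. The entropy $H_K(\epsilon)$ is the natural logarithm of the least number of $\mathrm d$-balls of radius $\epsilon$, centered at separators, that cover $K$.

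Let $w^*$ be the target, and put $h(x)=\mathbf E[y\mid x]\,\mathrm{sign}(w^*\cdot x)$. Our noise condition has a known parameter $\beta\in(0,1]$ and a parameter $\nu\ge0$:
$$\mathbf E\,\max(\beta-h(x),0)\le\beta\nu.\qquad(1)$$
The case $\nu=0$, that is $h\ge\beta$, is *$\beta$-bounded noise*. It is the low noise condition of [1], with $\beta$ in place of $4\beta$. If also $\beta=1$, we have the realizable case.

Our goal is to find $\hat w$ with $\mathrm d(\hat w,w^*)\le\epsilon$, which implies excess error at most $\epsilon$. The capacity of the noise is
$$\mathrm{cap}(\beta)=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)\ \in\ [\beta^2/2,\ \beta^2].$$

Finally, a *central entry* of a list is an entry that minimizes the radius of a ball around it containing more than half of the list. If more than half of the list lies within $r$ of some point, then this minimum radius is at most $2r$. Two majorities intersect, so a central entry lies within $3r$ of that point.

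## 3 Arbitrary Classes under Log-concave Distributions

The procedure of [1] halves the width of the band on a fixed schedule, and pays for the complexity of the class again at each width. To pay only once, we keep weights on a cover of $K$ and let the weights choose the band. Its center and width are those of the smallest ball holding half of the weight, so the band can widen as well as shrink.

Noise creates a second difficulty. The cover point nearest to $w^*$ may be wrong exactly where the labels are most reliable, so we do not compare error rates. Instead, a separator abstains on examples where its margin is very small, and weight moves only between separators that vote in opposite ways. Multiplicative updates are standard in this area [18, 19], and the use of robust pairwise tests follows an idea of Le Cam and Birgé [5].

> **Input:** a finite set $N$ of separators, a distribution $\pi$ on $N$, a radius $r_0\le1$, a budget $T$
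>
> Let $\mu=\pi$. **Iterate** $t=1,\dots,T$:
> 1. Find the least $r\in\{r_0,2r_0,4r_0,\dots\}$ for which some $z\in N$ has $\mu\{v:\|v-z\|\le r\}\ge\frac12$. Let $z_t$ be such a $z$.
> 2. Draw $x$ from $P_{z_t,r}$ and request its label $y$.
> 3. Each $v\in N$ votes $\mathrm{sign}(v\cdot x)$ if $|v\cdot x|\ge r/400$, and otherwise abstains. Let $p_+$ and $p_-$ be the weights of the two votes.
> 4. Set $S_v=p_-$ if $v$ votes $+1$, $S_v=-p_+$ if $v$ votes $-1$, and $S_v=0$ otherwise. Multiply $\mu(v)$ by $1+\beta yS_v/4$.
>
> **Output:** a central entry of $z_1,\dots,z_T$ for the Euclidean distance.

**Fig. 1.** Procedure 1: margin based active learning for an arbitrary class

Since $\sum_v\mu(v)S_v=0$, the weights always sum to one. Also $r\le4$ in every round.

**Theorem 1.** *There are constants $c,c',C$ with the following property. Assume (1) with $\nu\le c\epsilon$, and let $u\in N$ satisfy $\mathrm d(u,w^*)\le c\epsilon/\ln(e/\beta)$. Then Procedure 1, with $r_0=c'\epsilon$ and any*
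$$T\ \ge\ \frac C{\beta^2}\ln\frac1{\delta\,\pi(u)},$$
*returns $\hat w$ with $\mathrm d(\hat w,w^*)\le\epsilon$ with probability at least $1-\delta$. It draws $O(T/\epsilon)$ unlabeled examples in expectation.*

*In particular, taking $\pi$ uniform on a cover, every class $K$ containing $w^*$ is learned from*
$$O\Big(\beta^{-2}\Big(H_K\Big(\frac{c\epsilon}{\ln(e/\beta)}\Big)+\ln\frac1\delta\Big)\Big)\ \text{ labels.}$$

*Proof.* Call round $t$ *settled* if $r=r_0$ and $\|u-z_t\|\le2r_0$. Expectations below are conditional on the previous rounds.

We first show that $\mathbf E|S_u|\ge q$ in every unsettled round, where $q>0$ is an absolute constant. Note that $|S_u|$ is the weight of the separators that vote opposite to $u$. There are two cases.

- If $\|u-z_t\|>2r$, then half of the weight lies within $r$ of $z_t$, and hence farther than $r$ from $u$.
- If $\|u-z_t\|\le2r$ and $r>r_0$, then by minimality of $r$, half of the weight lies farther than $r/2$ from $u$.

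In both cases Lemma 3 applies to the pair $\{u,v\}$ for at least half of the weight of the $v$'s. This proves the claim.

We next show that in every round
$$\mathbf E[yS_u]\ge\beta\,(\mathbf E|S_u|-q/16).\qquad(2)$$
Let $B$ be the event that $u$ votes against $\mathrm{sign}(w^*\cdot x)$. Since $|h|\le1$ and $|S_u|\le1$,
$$\mathbf E[yS_u\mid x]\ \ge\ h(x)|S_u|-2\cdot\mathbf 1_B\ \ge\ \beta|S_u|-\max(\beta-h(x),0)-2\cdot\mathbf 1_B.$$
By (1) and Lemma 2(b), the middle term has expectation $O(\beta\nu/r_0)$. On $B$ we have $|(u-w^*)\cdot x|\ge r_0/400$. By Lemma 2(c), $B$ therefore has probability $O(\exp(-\Omega(r_0/\|u-w^*\|)))$. If $c$ is small relative to $c'$, each of the last two terms contributes at most $\beta q/32$, and (2) follows.

We have $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le\frac12$, and $S_u^2\le|S_u|$. Hence (2) gives
$$\mathbf E\,(1+\beta yS_u/4)^{-1}\le1-\frac{\beta^2}8\big(\mathbf E|S_u|-q/8\big).$$
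Let $U_t$ count the unsettled rounds among the first $t$, and let $\mu_t$ be the weights after round $t$. Then
$$\mu_t(u)^{-1}\exp\Big(\frac{\beta^2q}8\,(U_t-t/8)\Big)$$
is a supermartingale that starts at $1/\pi(u)$. Since $\mu_T(u)\le1$, Markov's inequality shows that with probability at least $1-\delta$,
$$U_T\le\frac T8+\frac8{q\beta^2}\ln\frac1{\delta\pi(u)}<\frac T2.$$
More than half of the $z_t$ are then within $2r_0$ of $u$, so $\|\hat w-u\|\le6r_0$. For small $c'$, Lemma 2(a) gives $\mathrm d(\hat w,w^*)\le\epsilon$. The count of unlabeled examples follows from Lemma 2(b). □

The $k$-sparse separators lie in $\binom dk$ subspaces of dimension $k$, and this remains true after our change of coordinates. For every $\Sigma$ they therefore satisfy
$$H_K(\epsilon)\le k\ln\frac dk+(k-1)\ln\frac1\epsilon+O(k).$$

Condition (1) also covers two other common noise models.

- *Adversarial noise* satisfies (1) with $\beta=1$ and $\nu=2\,\mathrm{err}(w^*)$. Thus a noise rate of a small constant times $\epsilon$ is tolerated.
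- *Tsybakov noise*, where $h\ge0$ and $\Pr(h\le t)\le At^{(1-\alpha)/\alpha}$ with $A\ge1$, satisfies (1) with $\nu=c\epsilon$ and $\beta=(c\epsilon/A)^{\alpha/(1-\alpha)}$.

**Note:** Under bounded noise, the factor $\ln(e/\beta)$ disappears if we do not limit the unlabeled data. Adapting the repeated queries of [14], replace the label of $x$ by the majority label of $\lceil4/\beta^2\rceil$ fresh examples within distance $c''\epsilon$ of $x$. Unless $|w^*\cdot x|\le c''\epsilon$, this majority is correct with probability at least $\frac34$. The new labels satisfy (1) with parameters $\frac12$ and $O(c''\epsilon)$. Hence $O(\beta^{-2}(H_K(c\epsilon)+\ln\frac1\delta))$ labels suffice.

## 4 The Sharp Constant under Bounded Noise

To extract the full capacity from a label, we need an example that splits the weight almost evenly. It must also avoid the thin region in which the best cover point is unsure or wrong.

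We propose examples of small margin with respect to a separator drawn from the current weights, and keep one only if it splits the weight evenly. An isoperimetric argument (Lemma 4) shows that a proposal is kept with probability bounded below independently of $d$ and $\epsilon$. A proposal rarely falls in the thin region unless much of the weight is already near $\pm w^*$. We exclude this by moving heavy clusters to a short list, from which Procedure 1 selects at the end.

Drawing separators from the weights is reminiscent of Query by Committee [11]. Setting candidates aside for a second stage is an idea from noisy binary search [4, 12].

Let $\phi(t)=\max(-1,\min(1,t))$. For a distribution $\mu$ on separators and a width $b$, define
$$F(x)=\mathbf E_{v\sim\mu}\,\phi(v\cdot x/b),\qquad Q=\tfrac12P_X+\tfrac12\,\mathbf E_{v\sim\mu}P_{v,b}.\qquad(3)$$

> **Input:** a finite set $N$ of separators, parameters $\gamma,\theta,\lambda,r,b$, a budget $T$
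>
> Give each $v\in N$ the weight $W(v)=1/|N|$. Let $\mu$ always denote the normalized weights, and let $L=\emptyset$. **Iterate** $t=1,\dots,T$:
> 1. While some $v\in N$ has $\mu\{v':\rho(v,v')\le r\}>\lambda$, add $v$ and $-v$ to $L$, and set the weights of these $v'$ to zero. Stop iterating if no weight remains.
> 2. Draw $x$ from $Q$ until $|F(x)|\le\theta$, and request its label $y$.
> 3. Multiply each $W(v)$ by $1+\gamma y\,\phi(v\cdot x/b)$.
>
> **Output:** the result of Procedure 1 on $L$, with the uniform distribution, accuracy $\epsilon$ and failure probability $\delta/3$.

**Fig. 2.** Procedure 2: margin based active learning with balanced queries

**Theorem 2.** *Assume $\beta$-bounded noise and $w^*\in K$, and let $\xi\in(0,1]$. One can find $\hat w$ with $\mathrm d(\hat w,w^*)\le\epsilon$, with probability at least $1-\delta$, using at most*
$$(1+\xi)\,\frac{H_K\big(c(\xi\beta)^{11}\epsilon\big)}{\mathrm{cap}(\beta)}+\frac C{\beta^2}\Big(\frac1{\xi^3}\ln\frac1{\beta\delta}+H_K(c\beta)\Big)$$
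*labels. The term $H_K(c\beta)$ can be omitted if $P_X$ is symmetric about the origin. The expected number of unlabeled examples per label is $\mathrm{poly}(1/(\xi\beta))/\epsilon$.*

*Proof.* Write $I=\mathrm{cap}(\beta)$, $\zeta=\xi/16$ and $\ell=\ln(3/\delta)$. For small constants $c_1,c_2$, set
$$\gamma=(1-\zeta)\beta,\qquad\theta=\zeta\beta/2,\qquad\lambda=c_1\theta^5,\qquad r=c_2\beta\epsilon,\qquad b=\lambda^2r.$$
Let $N$ be a smallest cover of $K$ at radius $c(\xi\beta)^{11}\epsilon$. By Lemma 2(a), it contains some $u$ with $\|u-w^*\|\le b$.

If $P_X$ is not known to be symmetric, we first apply Theorem 1 to find $z$ with $\|z-w^*\|\le c_0/2$, where $c_0$ is the constant of Lemma 4. Since $\ln(e/\beta)\le1/\beta$, this costs $O(\beta^{-2}(H_K(c\beta)+\ell))$ labels at failure probability $\delta/3$. We then delete from $N$ all points farther than $c_0$ from $z$, which spares $u$. In either case Lemma 4 now applies to every distribution on $N$.

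Run Procedure 2 with
$$T=\Big\lfloor\frac{\ln|N|+\ell/\zeta^3}{(1-4\zeta)I}\Big\rfloor+1.$$
We claim that $W(u)$ is set to zero with probability at least $1-\delta/3$.

Consider a round in which $W(u)>0$ after step 1. Call $x$ *bad* if $\phi(u\cdot x/b)\ne\mathrm{sign}(w^*\cdot x)$. Since $b\le\lambda r$, a bad $x$ satisfies
$$|w^*\cdot x|\le2\lambda r\qquad\text{or}\qquad|(u-w^*)\cdot x|>\lambda r=b/\lambda.$$
By Lemma 2, this has probability at most $C\lambda$ under $P_X$. The same bound holds under $P_{v,b}$ whenever $\rho(v,u)>r$, because then $\rho(v,w^*)\ge r/2$. After step 1 the remaining $v$ have $\mu$-weight at most $\lambda$. Hence $Q(\text{bad})\le C\lambda$. By Lemma 4, the queried point is bad with probability $O(\lambda/\theta^3)$, which is at most $\theta^2$ for small $c_1$.

Let $Z=\ln(1+\gamma y\,\phi(u\cdot x/b))$ be the change in $\ln W(u)$. Then $|Z|\le\gamma/(1-\gamma)\le\beta/\zeta$. If $x$ is not bad, then $h(x)\ge\beta$ and concavity in $\gamma$ give
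$$\mathbf E[Z\mid x]\ge\tfrac{1+\beta}2\ln(1+\gamma)+\tfrac{1-\beta}2\ln(1-\gamma)\ge(1-\zeta)I.$$
Therefore, conditionally on the past,
$$\mathbf EZ\ge(1-\zeta)I-2\theta^2\beta/\zeta\ge(1-2\zeta)I.$$
By the Azuma–Hoeffding inequality, except with probability $\delta/3$, the sum of these increments falls below the sum of their conditional means by at most
$$(\beta/\zeta)\sqrt{2T\ell}\ \le\ \zeta\beta^2T/2+\ell/\zeta^3\ \le\ \zeta IT+\ell/\zeta^3.$$
On the other hand, whatever the label, step 3 multiplies the total weight by $1+\gamma yF(x)\le1+\beta\theta\le e^{\zeta I}$. If $u$ kept a positive weight for all $T$ rounds, we would get
$$-\ln|N|+(1-3\zeta)IT-\ell/\zeta^3\ \le\ \ln W(u)\ \le\ \zeta IT.$$
This contradicts the choice of $T$, and proves the claim.

Once $W(u)$ is set to zero, $L$ contains a vector within $r+b\le2r$ of $w^*$. For small $c_2$ this meets the hypothesis of Theorem 1, so the last stage succeeds with probability at least $1-\delta/3$.

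It remains to bound the cost of that stage. Every nonzero weight is at least $e^{-T/\zeta}/|N|$, while after $j$ removals the total weight is at most $e^T(1-\lambda)^j$. Thus $|L|=O(T/(\lambda\zeta))$. The last stage therefore uses at most
$$\frac C{\beta^2}\Big(\ln(1+\ln|N|)+\ln\frac1{\xi\beta\delta}\Big)\ \le\ \frac\xi2\cdot\frac{\ln|N|}I+\frac{C'}{\beta^2}\ln\frac1{\xi\beta\delta}$$
labels. Adding $T$, and using $(1-4\zeta)^{-1}\le1+\xi/2$, gives the stated bound. Each query in step 2 takes $O(1/(b\theta^3))$ unlabeled examples in expectation. □

## 5 Efficient Dimension Independent Bounds

We now turn to the large margin setting of [1]. In the original coordinates, $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d$, and the target has unit length and satisfies $\sum_j\sigma_j^2w_j^2\ge\sigma^2$ for a known $\sigma$. Put $a_j=\sigma_j/\sigma$. In our coordinates the condition reads
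$$\|w^*\|_a\le1,\qquad\text{where }\ \|v\|_a^2=\sum_jv_j^2/a_j^2.\qquad(4)$$
Necessarily $a_1\ge1$. The choice $\sigma=\sigma_d$ puts no restriction on $w^*$.

Our basic step is a Perceptron run on examples of small margin, as in [9, 22, 24]. We precondition it according to the current scale $r$, and we make it check itself. If the iterates stay near their starting point, then most of them are accurate. If they leave, then the starting point was wrong. This lets us backtrack in the manner of [10], and so avoid a union bound over the scales.

The procedure uses a small constant $c_1$ and large constants $C_1,R,M$, chosen in that order. Let $s$ be the least integer with $2^{1-s}\le c_1\epsilon$, and let $r_k=2^{1-\min(k,s)}$. All iterates are supported on $J=\{j:a_j\ge\beta r_s/M^2\}$. For a scale $r\in[r_s,2]$, define
$$\|v\|_r^2=\frac{\|v\|^2}{r^2}+\|v\|_a^2,\qquad D=D(r)=1+\sum_{j\in J}\frac{a_j^2}{a_j^2+r^2},$$
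$$T=\lceil M^2D/\beta^2\rceil,\qquad\eta=\frac M{\beta rT},\qquad b=\frac{\beta r}{M^2}.$$
Let $A$ be the diagonal matrix with entries $(r^{-2}+a_j^{-2})^{-1}$ for $j\in J$, and zero elsewhere. Then
$$\mathrm{tr}A\le r^2D,\qquad\eta^2Tr^2D\le1,\qquad\eta Tb=1/M.\qquad(5)$$
Write $D_k=D(r_k)$.

> **Refine$(z,r)$**, for a unit vector $z$ with $\|z\|_a\le3$:
> 1. Let $w_0=z$. **For** $t=0,\dots,T-1$:
>    - Draw $x$ from $P_{\hat w_t,b}$, where $\hat w_t=w_t/\|w_t\|$ (or $\hat w_t=z$ if $w_t=0$).
>    - If $x^\top Ax\le C_1r^2D$, request $y$ and set $g_t=yx$. Otherwise set $g_t=0$.
>    - Set $w_{t+1}=w_t+\eta Ag_t$. If $\|w_{t+1}-z\|_r>R$, **fail**.
> 2. Take a central entry of $\hat w_0,\dots,\hat w_{T-1}$ for $\rho$. Obtain $p$ from it by zeroing the coordinates with $a_j<r/20$.
> 3. If $p\ne0$ and $\|p\|_a\le3\|p\|$, **return** $p/\|p\|$. Otherwise **fail**.
>
> **Main loop.** Keep a stack $z_0,\dots,z_k$, which initially holds only $z_0=e_1$. Repeat the following step, at a *cost* of $D_k$, until the total cost reaches $B=2\sum_{i=0}^sD_i+6\ln\frac2\delta$:
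> - Run Refine$(z_k,r_k)$ and Refine$(-z_k,r_k)$. If either returns a vector, push one such vector. Otherwise pop $z_k$, unless $k=0$.
>
> **Output.** Let $z$ be a central entry, for $\rho$, of the stack entries above position $s$. Label $\lceil8\beta^{-2}\ln\frac2\delta\rceil$ examples with $z\cdot x\ge\frac1{20}$. Output $z$ if most labels are positive, and $-z$ otherwise.

**Fig. 3.** Procedure 3: margin based active learning with backtracking

**Lemma 1.** *Assume (4) and $\beta$-bounded noise. With probability at least $1-e^{-6D}$, a call to Refine$(z,r)$ has both of the following properties.*

1. *If $\|z-w^*\|\le r$, it does not fail.*
2. *Any vector $z'$ that it returns satisfies $\rho(z',w^*)\le r/2$.*

*Proof.* Let $v^*$ be $w^*$ with the coordinates outside $J$ set to zero. By (4), $\|w^*-v^*\|\le b$. Put $\rho_t=\rho(\hat w_t,w^*)$. As long as the call has not failed, we have $\|w_t-z\|\le Rr$. Hence $\|w_t\|\le1+2R$ and $|\rho_t-\rho_0|\le2Rr$.

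Let $G_n=\eta\sum_{t<n}g_t\cdot v^*$, where $n$ is at most the number of steps executed. Expanding the update gives, for either sign,
$$\|w_n\mp v^*\|_r^2=\|z\mp v^*\|_r^2\mp2G_n+e_n,\qquad(6)$$
where $e_n=\sum_{t<n}(2\eta\,g_t\cdot w_t+\eta^2g_t^\top Ag_t)$. We have $|g_t\cdot w_t|\le b(1+2R)$. So (5) gives $|e_n|\le2+C_1$ once $M\ge1+2R$.

We now bound $G_n$ from below. By Lemma 2(c), $\mathbf E\,x^\top Ax\le Cr^2D$, so for large $C_1$ the label is requested with probability at least $\frac34$. By Lemma 2(d), $|w^*\cdot x|\ge c\rho_t$ with probability at least $\frac34$. Since $\mathbf E[y\,w^*\cdot x\mid x]\ge\beta|w^*\cdot x|$, the conditional mean of $g_t\cdot v^*$ is at least $c\beta\rho_t-Cb$.

The vector $v^*$ is within $\rho_t+b$ of $\hat w_t$ or $-\hat w_t$. Hence $g_t\cdot v^*$ has exponential tails at scale $O(\rho_0+Rr)$. By Fact 3 and (5), with probability at least $1-e^{-6D}$, for all $n$,
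$$G_n\ \ge\ \frac{cM}{rT}\sum_{t<n}\rho_t-C_2\Big(\frac{\rho_0}r+R\Big).\qquad(7)$$
Here $c$ and $C_2$ do not depend on $R$ or $M$. Assume (7) from now on.

Suppose that $\|z-w^*\|\le r$. Then $\|z-v^*\|_r^2\le2^2+4^2=20$. By (6) and (7),
$$\|w_n-v^*\|_r^2\le22+C_1+2C_2(1+R).$$
For large $R$ this gives $\|w_n-z\|_r\le R$ for all $n$, so step 1 is completed.

Now let $z$ be arbitrary, and suppose that step 1 is completed. Choose the sign for which $\|z\mp w^*\|=\rho_0$, so that $\|z\mp v^*\|_r\le\rho_0/r+5$. Since $\|w_T-z\|_r\le R$, (6) gives
$$2|G_T|\le2R(\rho_0/r+5)+R^2+2+C_1.$$
Let $\bar\rho$ be the average of $\rho_0,\dots,\rho_{T-1}$, so that $\rho_0\le\bar\rho+2Rr$. Comparing with (7), we get $cM\bar\rho/r\le C_3(\bar\rho/r+1)$, where $C_3$ does not depend on $M$. For large $M$ it follows that $\bar\rho\le r/200$.

More than half of the $\rho_t$ are then at most $r/60$. So the central entry is within $r/20$ of some $w'\in\{w^*,-w^*\}$. By (4), $\|p-w'\|\le r/10\le\frac15$ and $\|p\|_a\le1+(20/r)(r/20)=2$. Step 3 therefore returns a vector within $r/5$ of $w'$. Both properties follow. □

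**Theorem 3.** *Assume (4) and $\beta$-bounded noise, and let $\epsilon\le1/\ln(e/\beta)$. With probability at least $1-\delta$, Procedure 3 returns $\hat w$ with $\mathrm d(\hat w,w^*)\le\epsilon$. It requests at most*
$$m=\frac C{\beta^2}\Big(E(\epsilon)+\ln\frac1\delta\Big)\ \text{ labels,}\qquad E(\epsilon)=\sum_{j:\ a_j\ge c\beta\epsilon}\ln\Big(1+\frac{\min(a_j,1)^2}{\epsilon^2}\Big).$$
*In expectation it draws $O(m/(\beta\epsilon))$ unlabeled examples and runs in time polynomial in $d,\ 1/\epsilon,\ 1/\beta$ and $\ln\frac1\delta$.*

*Proof.* Call a stack entry $z_i$ *valid* if $\rho(z_i,w^*)\le r_i$. The entry $z_0$ is always valid. Let $\Phi=\sum_{i=1}^k\pm D_i$, with a plus sign exactly for the valid entries.

Call a step *good* if both calls have the properties of Lemma 1. A good step pushes a valid entry or pops an invalid one. Since $D_k\le D_{k+1}\le4D_k$, a good step raises $\Phi$ by at least its cost. Any other step lowers $\Phi$ by at most four times its cost.

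Let $B'$ be the total cost of the steps that are not good. Given the past, a step of cost $D\ge1$ is not good with probability at most $2e^{-6D}$. There are at most $B+1$ steps, so
$$\mathbf E\,e^{B'}\le(1+2e^{-5})^{B+1}\le e^{B/30}.$$
With probability at least $1-\delta/2$ we thus have $B'\le B/30+\ln\frac2\delta$. In that case, at the end,
$$\Phi\ge B-5B'>\sum_{i=0}^sD_i.$$
All entries above position $s$ have the same weight $D_s$. So there are such entries, and more than half of them are valid. Hence $\rho(z,w^*)\le3c_1\epsilon$.

Say that $z$ is near $w^*$; the case of $-w^*$ is symmetric. By Fact 1, the event $z\cdot x\ge\frac1{20}$ has probability at least $c$. By Lemma 2(c), conditionally on this event,
$$\Pr(w^*\cdot x<0)\le Ce^{-c/(c_1\epsilon)}\le\beta/4$$
for small $c_1$. The final labels then have mean at least $\beta/2$. By Hoeffding's inequality, the sign is right with probability at least $1-\delta/2$. Lemma 2(a) now gives $\mathrm d(\hat w,w^*)\le\epsilon$.

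A step of cost $D$ takes $O(D/\beta^2)$ draws from bands, and the total cost is at most $B+D_s\le2B$. Splitting the following sum at $r_k=a_j$ shows that
$$\sum_{k=0}^s\frac{a_j^2}{a_j^2+r_k^2}\le C\ln\Big(1+\frac{\min(a_j,1)^2}{\epsilon^2}\Big).$$
Moreover, $s+1$ is at most a constant times the term $j=1$ of $E(\epsilon)$. Thus $B=O(E(\epsilon)+\ln\frac1\delta)$. The remaining claims follow from Lemma 2(b). □

We always have $E(\epsilon)=O(d\ln\frac1\epsilon)$, which gives the bound announced in the introduction. The condition on $\epsilon$ is void in the realizable case, and is weaker than the condition $\epsilon<\beta/8$ in Theorem 3 of [1]. For the three spectra discussed in [1] we obtain the following, with $\sigma$ and $\delta$ fixed.

- If $\sigma_j$ decays geometrically, then $O(\beta^{-2}\ln^2\frac1\epsilon)$ labels suffice.
- If $\sigma_j=O(j^{-p})$ with $p>\frac12$, then $O(\beta^{-2}\epsilon^{-1/p})$ labels suffice. In the realizable case this holds for every $p>0$.
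- If $\sum_j\sigma_j^2\le1$, then $O((\beta\sigma\epsilon)^{-2})$ labels suffice.

## 6 A General Lower Bound

The next bound combines the packing argument of [16] with the standard strong converse for a noisy channel [21]. We include the proof for completeness.

**Theorem 4.** *Suppose that a learner requests at most $m$ labels. Suppose that for every $w^*\in K$ and every $\beta$-bounded noise, its output is within $\mathrm d$-distance $\epsilon$ of $w^*$ with probability at least $1-\delta$. With $H=H_K(2\epsilon)$,*
$$m\ \ge\ \frac{H-3\sqrt H-2}{\mathrm{cap}(\beta)}.$$
*If $H>0$ and $\beta\le\frac12$, then also $m\ge\frac1{3\beta^2}\ln\frac1{4\delta}$.*

*Proof.* A maximal subset of $K$ with pairwise distances above $2\epsilon$ has at least $e^H$ members. The events that the output is within $\epsilon$ of its different members are disjoint.

We may assume that exactly $m$ labels are requested. Let $\Pr_w$ be the law of the run with target $w$ and $h\equiv\beta$. Let $\Pr_0$ be its law when the labels are fair coins. Under $\Pr_w$, the log likelihood ratio against $\Pr_0$ is a sum of $m$ independent terms $\ln(1\pm\beta)$. Each has mean $\mathrm{cap}(\beta)$ and variance at most $\beta^2$. By Chebyshev's inequality, the sum exceeds $a=m\,\mathrm{cap}(\beta)+2\beta\sqrt m$ with probability at most $\frac14$. Therefore
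$$\tfrac12\le\Pr\nolimits_w(\text{output near }w)\le\tfrac14+e^a\Pr\nolimits_0(\text{output near }w).$$
Summing over $w$ gives $a\ge H-\ln4$. If $m\,\mathrm{cap}(\beta)>H$ there is nothing to prove. Otherwise $2\beta\sqrt m\le3\sqrt H$, and the first bound follows.

For the second bound, take two members of the packing. Their laws have relative entropy at most $m\beta\ln\frac{1+\beta}{1-\beta}\le3m\beta^2$. The Bretagnolle–Huber inequality then gives $2\delta\ge\frac12e^{-3m\beta^2}$. □

For the class of all separators, Lemma 2(a) and the usual volume estimates give $H_K(\epsilon)=(d-1)\ln\frac1\epsilon\pm O(d)$. Letting $\xi$ tend to zero slowly in Theorem 2, we obtain the sharp form of the main theorem of [1].

**Corollary 1.** *Fix $\beta$ and $\delta$. The optimal number of labels for learning an arbitrary separator under $\beta$-bounded noise is*
$$(1+o(1))\,\frac{(d-1)\ln(1/\epsilon)}{\mathrm{cap}(\beta)}\qquad\text{as }\epsilon\to0,$$
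*uniformly over $d\ge2$ and over all centered log-concave distributions.*

Now let $K$ be the class (4), with $a_1\ge2$. Its projection on coordinates $2,\dots,d$ contains the ellipsoid with semi-axes $\min(a_j,1)/2$. Comparing volumes in the coordinates with long axes gives
$$H_K(\epsilon)\ge\sum_{j\ge2}\max\Big(0,\ \ln\frac{c\min(a_j,1)}\epsilon\Big).$$
In the realizable case it follows that $E(\epsilon)=O(H_K(c\epsilon)+\ln\frac1\epsilon)$ for every spectrum. It also follows that the first two rates listed in Section 5 are optimal up to constants at every noise level, when the decay is exactly as stated, $\epsilon$ is small and $d$ is large.

## 7 Discussion and Open Problems

Our upper and lower bounds evaluate the entropy at different scales. The leading constant is therefore determined when $H_K(c\epsilon)/H_K(\epsilon)\to1$, as in Corollary 1. For classes whose entropy grows polynomially in $1/\epsilon$, we determine the label complexity only up to a constant factor.

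Two questions remain open. First, we do not know whether capacity can be reached in polynomial time when $\beta<1$. Second, our noise condition constrains the labels pointwise, while Theorem 3 of [1] needs only a lower bound on the excess error of each separator. We have not improved that theorem under its weaker hypothesis.

## A Useful Facts

A distribution is *isotropic* if it has mean zero and identity covariance.

**Fact 1** ([17]; see also [2]). *Orthogonal projections of an isotropic log-concave distribution are isotropic and log-concave. In dimension at most three, such a distribution has a density $f$ with $f(z)\le Ce^{-c\|z\|}$ everywhere and $f(z)\ge c$ for $\|z\|\le\frac19$.*

**Fact 2** ([15, 6]). *If $x,x'$ are independent draws from an isotropic log-concave distribution on $R^k$, and $G$ is Lipschitz, then $\mathbf E|G(x)-G(x')|\le C\sqrt k\;\mathbf E\|\nabla G(x)\|$.*

**Fact 3** (Bernstein's maximal inequality). *Let $X_1,\dots,X_T$ be an adapted sequence with $\Pr(|X_t|>as\mid\text{past})\le Ce^{-ca}$ for all $a>0$, and let $1\le D\le T$. With probability at least $1-e^{-6D}$, all partial sums of $X_t-\mathbf E[X_t\mid\text{past}]$ are at least $-C's\sqrt{TD}$, where $C'$ depends only on $c$ and $C$.*

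## B Probability Estimation under Log-concave Distributions

**Lemma 2.** *Let $u,w$ be unit vectors, $0<b\le4$ and $t>0$. Then:*

- *(a) $c\|u-w\|\le\mathrm d(u,w)\le C\|u-w\|$;*
- *(b) $cb\le P_X(|w\cdot x|\le b)\le Cb$;*
- *(c) $\Pr(|u\cdot x|>t)\le Ce^{-ct}$, under both $P_X$ and $P_{w,b}$;*
- *(d) $P_{w,b}(|u\cdot x|\le t)\le Ct/\rho(u,w)$.*

*Proof.* Project on a plane containing $u$ and $w$, with coordinates $z_1=w\cdot x$ and $z_2$, and apply Fact 1. Let $\varphi$ be the angle between $u$ and $w$.

For (a), integrate in polar coordinates over the two wedges of angle $\varphi$. For (b), integrate over the strip $|z_1|\le b$.

The bound (c) is immediate under $P_X$. In the strip we have $|u\cdot x|\le4+|z_2|$, and the part of the strip with $|z_2|>t$ has mass at most $Cbe^{-ct}$. Now divide by (b).

For (d), the two strips meet in a parallelogram of area $4bt/\sin\varphi$, and $\sin\varphi\ge\rho(u,w)/\sqrt2$. Again divide by (b). □

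**Lemma 3.** *Let $0<r\le4$, and let $u,v,z$ be unit vectors with $\|u-z\|\le2r$ and $\|u-v\|\ge r/2$. With probability at least $c$ under $P_{z,r}$, the numbers $u\cdot x$ and $v\cdot x$ have opposite signs and absolute values at least $r/400$.*

*Proof.* Project on a three-dimensional subspace containing $u,v,z$. If $d=2$, omit the third coordinate. Choose coordinates with $u=e_1$ and $v=e_1\cos\varphi+e_2\sin\varphi$, where $r/2\le\varphi\le\pi$. Consider the box
$$x_1\in[\tfrac r{400},\tfrac r{200}],\qquad x_2\in[-\tfrac1{20},-\tfrac1{40}],\qquad|x_3|\le\tfrac1{20}.$$
It lies in the ball of radius $\frac19$, so it has mass at least $cr$. On the box, $u\cdot x\ge r/400$ and $|z\cdot x|\le r/200+2r/9\le r$.

If $\varphi\le\pi/2$, then $\sin\varphi\ge r/\pi$, and so $v\cdot x\le r/200-r/(40\pi)\le-r/400$. If $\varphi>\pi/2$, then $v\cdot x\le-(|\cos\varphi|+\sin\varphi)\,r/400\le-r/400$. Dividing by the bound of Lemma 2(b) finishes the proof. □

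**Lemma 4.** *There is a constant $c_0>0$ with the following property. Let $0<\theta\le\frac12$ and $0<b\le\frac1{40}$, and let $F$ and $Q$ be as in (3). Suppose that $P_X$ is symmetric, or that $\mu$ is supported within distance $c_0$ of a unit vector $z$. Then $Q(|F|\le\theta)\ge c\theta^3$.*

*Proof.* We may assume that $P_X(|F|\le\theta)\le\frac12$. We first check that each of the events $F>\theta$ and $F<-\theta$ has $P_X$-probability at least $c$. In the symmetric case this holds because $F$ is odd.

In the other case, let $f(x)=\mu\{v:|(v-z)\cdot x|>\frac1{40}\}$. By Chebyshev's inequality, $\mathbf Ef\le1600c_0^2$. By Fact 1, $z\cdot x\ge\frac1{20}$ with constant probability. For small $c_0$, Markov's inequality shows that $f\le\frac18$ on at least half of that event, and there $F\ge\frac34$. The negative side is the same.

We now reduce the dimension by sampling. Draw $v_1,\dots,v_k$ independently from $\mu$, where $k\ge8/\theta$. Let $F_k(x)=\frac1k\sum_i\phi(v_i\cdot x/b)$, and let $G$ be $F_k$ clipped to $[-\theta/2,\theta/2]$. For fixed $x$, and even conditionally on any one $v_i$, Hoeffding's inequality gives
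$$\Pr\big(|F_k(x)-F(x)|>\theta/2\big)\le\kappa:=2e^{-k\theta^2/32}.$$
Taking expectations over the $v_i$ as well as over $x$ and $x'$, we deduce that
$$\mathbf E|G(x)-G(x')|\ge c\theta(1-2\kappa).$$

On the other hand, almost everywhere,
$$\|\nabla G(x)\|\le\frac1{kb}\sum_{i=1}^k\mathbf 1\{|v_i\cdot x|\le b\}\,\mathbf 1\{|F_k(x)|\le\theta/2\}.$$
Put $p=\mathbf E_{v\sim\mu}P_{v,b}(|F|\le\theta)$. Conditioning on $v_i$ in the $i$-th term and using Lemma 2(b), we get $\mathbf E\|\nabla G\|\le C(p+\kappa)$.

For fixed $v_1,\dots,v_k$, the function $G$ depends only on a projection of $x$ of dimension at most $k$. Facts 1 and 2 therefore give
$$c\theta(1-2\kappa)\le C\sqrt k\,(p+\kappa).$$
Take $k=\lceil C'\theta^{-4}\rceil$ with $C'$ large. Then $\sqrt k\,\kappa/\theta$ is as small as we wish, uniformly in $\theta$, and so $p\ge c\theta^3$. Finally, $Q(|F|\le\theta)\ge p/2$. □
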